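# When the Oracle Property Is Compatible with Dominating Least Squares in Time-Varying Coefficient Panel Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized estimators of time-varying coefficients can behave as if the jump dates were known. In fixed dimension, this oracle property forces them to be far worse than unpenalized least squares at other coefficient paths. We determine the time scale at which the conflict disappears. Suppose that the design is well conditioned, the errors have Gaussian-type concentration and an unknown, well-conditioned serial covariance, and the number of subjects exceeds a constant multiple of the number $p$ of covariates. We modify an arbitrary fit so that its mean squared error is strictly below that of least squares for every coefficient, on every interval of at least $L$ of the $T$ periods, at every parameter value. This holds in finite samples once $L$ exceeds a constant. The oracle property is preserved if $L$ exceeds a multiple of $\log(pT)$ and jumps occupy a small fraction of each such interval. For independent normal errors we prove a matching converse. If the design is also asymptotically orthogonal, the sharp threshold is $L=2\log(pT)/(1-\log 2)$.

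**Keywords** Hodges phenomenon · Minimax estimation · Oracle property · Panel data · Time-varying coefficients

## 1 Introduction

Lin et al. [14] studied how the determinants of pension contributions in Chinese provinces change from year to year. They used the model

$$Y_{it}=f_t+\sum_{j=1}^p\beta_{t,j}X_{it,j}+\alpha_i+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1.1}$$

and penalized the jumps $\gamma_{tj}=\beta_{t,j}-\beta_{t-1,j}$, where $\beta_{0,j}=0$. Their case for the method rests on two comparisons. It is asymptotically equivalent to the *oracle* estimator, which knows the jump dates. In simulations it also improves on the *naive* estimator, which is least squares without a penalty. An analyst would like both comparisons to be guaranteed. Because conclusions are drawn about particular covariates in particular years, the second guarantee should hold on stretches of time as well as for the total error.

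Break selection in panels has been developed for common breaks [16] and for coefficient-specific changes; see [12] and its references. Little seems to be known about the second comparison, and there is a well-known obstacle. Leeb and Pötscher [13] proved that, in fixed dimension, an estimator with the oracle property of Fan and Li [9] has unbounded maximal risk relative to least squares, like Hodges' estimator. Yang [19] established a related conflict.

Stein estimation gives the closest positive results. For one subspace specified in advance, a positive-part rule dominates least squares and often equals the restricted estimator [4]. George [11] obtained minimax rules that average over many subspaces. Stein [18] gave a truncated rule that tolerates some large coordinates, and Zhou and Hwang [20] constructed minimax thresholding rules. A recent estimator for grouped coefficients gains under group structure and is asymptotically no worse than least squares [1]. These results concern total loss. Brown [5] studied domination under several losses at once. To our knowledge, none of this work combines exact domination with the oracle property for an unknown pattern, even for total loss.

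We show that the two can be combined, with domination on all sufficiently long time intervals simultaneously. The procedure accepts any candidate fit, checks its residuals, and substitutes a slightly smoothed naive estimate when the check fails. For independent normal errors and paths with few jumps per interval, we find the exact obstruction. Up to an arbitrarily small change in the constant 2, the goals are compatible precisely when the naive estimator's realized loss is, with high probability, below twice its risk on every interval considered.

Section 2 gives the procedure and its guarantees. Section 3 gives the converse and the sharp threshold, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Proposed Model and Method

We condition on the covariates and leave $f_t$ and $\alpha_i$ unrestricted. Write $\beta_j\in\mathbb R^T$ for the $j$th coefficient path and $\beta\in\mathbb R^{pT}$ for all paths. Let $D$ be the design matrix of $\beta$ after subject and period means are removed, $D_i$ its block for subject $i$, and $G=D'D$. The naive estimator is $\beta^N=G^{-1}D'Y$. It minimizes the unpenalized pairwise-difference criterion of [14]. The oracle estimator $\beta^O$ is least squares with every truly zero $\gamma_{tj}$ constrained to zero.

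For a known constant $\kappa_0\ge1$, we assume the following throughout, and put $\kappa=\kappa_0^2$.

**(C1)** The eigenvalues of $G/n$ lie in $[\kappa_0^{-1},\kappa_0]$.

**(C2)** The error vectors $\varepsilon_1,\dots,\varepsilon_n$ are centered and uncorrelated. Their common covariance $\Sigma$ is unknown, with eigenvalues in $[\kappa_0^{-1},\kappa_0]$. For every 1-Lipschitz $F$ on $\mathbb R^{nT}$,
$$P\{|F(\varepsilon)-EF(\varepsilon)|>u\}\le2e^{-u^2/(2\kappa_0)}.$$

The last inequality holds for normal errors, including the autoregressive errors simulated in [14]. It also holds, with a suitable constant, for Lipschitz transformations of normal vectors. The number $pT$ of slopes may greatly exceed $n$.

Fix $L\le T$. A *window* is a pair $W=(j,I)$, where $I$ is an interval of at least $L$ periods. It is *basic* if $|I|<2L$. Every window is a disjoint union of basic windows. A subscript $W$ or $I$ denotes the corresponding subvector. Define

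$$r_W=E\|\beta^N_W-\beta_W\|^2,\qquad M_L=\max_W\frac{\|\beta^N_W-\beta_W\|^2}{r_W}. \tag{2.1}$$

The maximum is attained on a basic window, and its distribution does not depend on the regression parameters.

For $K\ge1$, call an estimator $\hat\beta$ **$(L,K)$-safe** if

$$E\|\hat\beta_W-\beta_W\|^2\le Kr_W\quad\text{for all windows }W\text{ and all }(f,\alpha,\beta). \tag{2.2}$$

No sparsity is assumed in (2.2). The main case is $K=1$.

To estimate $r_W$, let $A_{i,W}$ consist of the rows of $G^{-1}D_i'$ indexed by $W$, and put $B_W=\sum_iA_{i,W}'A_{i,W}$. Then $r_W=\operatorname{tr}(B_W\Sigma)$. With $\hat\varepsilon_i$ the naive residuals, set

$$\hat r_W=\min\Big\{\frac1n\sum_i\hat\varepsilon_i'B_W\hat\varepsilon_i,\ \frac{\kappa|I|}{n}\Big\}.$$

Fix a tolerance $\delta\in(0,1/4]$. The procedure uses two small constants $\eta$ and $\tau$. Call a path $b\in\mathbb R^T$ *locally sparse* if every interval $I$ with $L\le|I|<2L$ contains at most $\eta L$ pairs $(t,t+1)$ with $b_t\ne b_{t+1}$.

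**Step 1.** Compute any candidate $\tilde\beta$ from the full data, for example the SCAD fit of [14] with its BIC tuning.

**Step 2.** Call $b$ *acceptable for $j$* if it is locally sparse and

$$\|b_I-\beta^N_W\|^2\le(1+K-\delta)\hat r_W\quad\text{for every basic }W=(j,I). \tag{2.3}$$

If $\tilde\beta_j$ is acceptable, set $\hat\beta_j=\tilde\beta_j$.

**Step 3.** Otherwise set $\hat\beta_j=\beta^S_j$, defined as follows. For $x\in\mathbb R^T$ let $d_t=x_{t+1}-x_t$. For $|I|=L$, let $s_I(x)^2$ be $L^{-1}$ times the sum of the $\lceil L/2\rceil$ smallest $d_t^2$ with $t,t+1\in I$. Put

$$\rho(x)=1+\max_{|I|=L}s_I(x),\qquad h(d,u)=\frac1u\tanh\frac du,$$
$$g_t(x)=h(d_t,\rho(x))-h(d_{t-1},\rho(x)),$$

with $d_0=d_T=0$. Then

$$\beta^S_j=\beta^N_j+\frac{\tau}{\sqrt n}\,g(\sqrt n\,\beta^N_j). \tag{2.4}$$

Steps 2 and 3 take polynomial time and use no sample splitting. Checking residuals on many intervals is an idea from multiscale regression [7, 10]. The small correction (2.4) adapts Stein's perturbation [17] and his truncation by order statistics [18].

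**Theorem 1 (Domination).** *There are $\tau,\eta>0$ and $L_0$, depending only on $(\kappa_0,K,\delta)$, with the following property. Suppose $L_0\le L\le T$ and $n\ge L_0p$. Let $\hat\beta$ be any estimator whose $j$th path is always either acceptable for $j$ or equal to $\beta_j^S$. Then*

$$E\|\hat\beta_W-\beta_W\|^2<Kr_W$$

*for every window $W$ and every $(f,\alpha,\beta)$.*

The inequality has no remainder term, and the candidate may be discontinuous in the data. With $K=1$ and independent, identically distributed normal errors, $\hat\beta$ is minimax for all the window losses simultaneously.

**Theorem 2 (Oracle Property).** *The constants in Theorem 1 can be chosen so that the following also hold under its conditions, for some $c=c(\kappa_0,K,\delta)>0$. Suppose that every true path $\beta_j$ is locally sparse.*

*(a) The estimator of Steps 1–3 satisfies*
$$P(\hat\beta\ne\beta^O)\le P(\tilde\beta\ne\beta^O)+pT^2e^{-cn}+pTe^{-cL}.$$

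*(b) If the $\varepsilon_{it}$ are independent $N(0,\sigma^2)$, the last term may be replaced by $P(M_L>1+K-2\delta)$.*

*(c) Fix any norm $\|\cdot\|_*$ on $\mathbb R^T$. Take $\hat\beta_j$ instead to be a nearest acceptable path to $\tilde\beta_j$, using $\beta_j^S$ only if none exists. With probability at least $1-pT^2e^{-cn}-pTe^{-cL}$,*
$$\|\hat\beta_j-\beta_j\|_*\le2\|\tilde\beta_j-\beta_j\|_*\quad\text{for all }j.$$

Part (c) needs no lower bound on jump sizes. When its probability tends to one, any rate of convergence in probability attainable on locally sparse paths is attainable by a safe estimator. We make no computational claim for this variant.

**Remark.** The construction also applies to ordinary variable selection. Suppose that the least squares estimator of $q$ coefficients is $N(\beta,\Gamma/n)$, with $\Gamma$ known and its eigenvalues in $[\kappa^{-1},\kappa]$. Use the single window $L=T=q$ and the exact $r_W$. Count nonzero coordinates in place of jumps, and take $d_t=x_t$ and $g_t=-h(x_t,\rho)$. The proofs are unchanged, except that the summation by parts in Lemma 2 is unnecessary. For $K=1$ and $q\ge L_0$, the result dominates least squares. It retains an oracle fit with at most $\eta q$ nonzero coordinates outside an event of probability $qe^{-cq}$. Thus the impossibility in [13] does not extend to total risk in growing dimension.

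## 3 Optimality Study

In this section the $\varepsilon_{it}$ are independent $N(0,\sigma^2)$. The lower bounds hold even if $\sigma$ is known.

**Theorem 3 (Converse).** *There are $\eta',c>0$, depending only on $(\kappa_0,K,\delta)$, such that for every $1\le L\le T$, every $(L,K)$-safe estimator and every parameter value,*

$$P\Big(\max_W\frac{\|\hat\beta_W-\beta_W\|^2}{r_W}>\eta'\Big)\ge c\,P(M_L\ge1+K+\delta). \tag{3.1}$$

*In particular, at $\beta=0$ the right side is a lower bound for $P(\hat\beta\ne\beta^O)$.*

Theorems 2(b) and 3 involve the same random variable at the same critical level $1+K$. For fixed $p$ and $T$, the right side of (3.1) stays away from zero for each $K$, which recovers the conclusion of [13]. For long panels, $M_L$ obeys a law of Erdős–Rényi type [8], and the threshold can be computed.

**Corollary 1 (Sharp Threshold).** *Let $T\to\infty$, $p+\log T=o(n)$, $\|G/n-\mathrm{Id}\|_{\rm op}\to0$ and $L\le T$. Let $\mathcal B$ consist of all $\beta$ with at most $s$ jumps in each basic window, where $s/L\to0$, and with every nonzero $|\gamma_{tj}|\ge6\{\kappa\log(pT)/n\}^{1/2}$. Fix $K\ge1$ and $\nu\in(0,1)$, and put*

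$$L^*=\frac{2\log(pT)}{K-\log(1+K)}.$$

*(a) If $L\ge(1+\nu)L^*$, there are estimators that are eventually $(L,K)$-safe and satisfy $\inf_{\mathcal B}P(\hat\beta=\beta^O)\to1$.*

*(b) If $L\le(1-\nu)L^*$, no such estimators exist.*

The design condition holds in probability for independent standard normal covariates. For $K=1$, the threshold is about $6.52\log(pT)$ periods. On shorter windows the formula gives the unavoidable risk inflation. For instance, $K=2$ corresponds to about $2.22\log(pT)$ periods.

Some limit on the local number of jumps is also necessary. One stretch of $L$ unrestricted coefficients rules out a uniform gain at every later date.

**Proposition 1.** *Let $p=1$, let $G$ be a multiple of the identity, and let $\hat\beta$ be $(L,1)$-safe. Fix $t>L$ and the coefficients after period $L$. Then the supremum of $E(\hat\beta_{t,1}-\beta_{t,1})^2$ over the remaining parameters is at least $\operatorname{Var}(\beta^N_{t,1})$.*

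## 4 Conclusion

Under (C1) and (C2), with enough subjects, the oracle property for locally sparse paths can coexist with domination of least squares on every window longer than a multiple of $\log(pT)$. For independent normal errors the boundary is determined by whether $M_L$ is below 2.

The constants $L_0$ and $\eta$ are not optimized, and we make no numerical claim for a panel as short as the pension data. It remains open to find the threshold when jumps occupy a substantial fraction of each window.

## Appendix

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(\kappa_0,K,\delta)$, and not on $\tau$, $\eta$ or $L$. We choose $\tau\le1$ first, then $\eta\le1/10$, and finally $L_0$.

Let $Z=\sqrt n(\beta^N-\beta)=\sqrt nG^{-1}D'\varepsilon$ and $\Gamma=\operatorname{Cov}(Z)$. The singular values of $\sqrt nG^{-1}D'$ lie in $[\kappa_0^{-1/2},\kappa_0^{1/2}]$. Hence $EZ=0$, the eigenvalues of $\Gamma$ lie in $[\kappa^{-1},\kappa]$, and

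$$P\{|F(Z)-EF(Z)|>u\}\le2e^{-u^2/(2\kappa)}\quad\text{for 1-Lipschitz }F. \tag{A.1}$$

**Lemma 1.** *If $n/p$ exceeds a constant depending on $(\kappa_0,\eta)$, then $P(|\hat r_W/r_W-1|>\eta)\le e^{-c_\eta n}$ for each $W$, where $c_\eta>0$ depends only on $(\kappa_0,\eta)$.*

*Proof.* Since $r_W\le\kappa|I|/n$, truncation can only reduce the error, so we ignore it. Write $B=B_W$, $r=r_W$ and $Q(u)^2=n^{-1}\sum_iu_i'Bu_i$. Note that $\operatorname{tr}B\le\kappa_0r$.

Let $J$ be the $T\times T$ centering matrix. Then $BJ=B$ and
$$\hat\varepsilon_i=J\varepsilon_i-J\bar\varepsilon-D_i(\beta^N-\beta).$$
The first two terms have expected squared $Q$-seminorms $r$ and $r/n$.

For the third term,
$$\frac1n\sum_iD_iD_i'=J\operatorname{diag}\Big(\frac1n\sum_i\|X_{it}-\bar X_t\|^2\Big)J.$$
The period-$t$ diagonal block of $G$ has trace $(1-1/T)\sum_i\|X_{it}-\bar X_t\|^2$. By (C1), the displayed matrix therefore has norm at most $2\kappa_0p$. So the third term has expected squared seminorm at most $Cpr/n$.

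The residual map is an orthogonal projection. Thus $Q(\hat\varepsilon)$ is a Lipschitz function of $\varepsilon$ with constant $(\kappa_0r/n)^{1/2}$, and its variance is at most $Cr/n$. It follows that $|EQ(\hat\varepsilon)-\sqrt r|\le C(pr/n)^{1/2}$. Now apply (C2). □

From here on, multiply all coefficients and estimators by $\sqrt n$, and $r_W,\hat r_W$ by $n$. Write $\theta$ for the rescaled truth and $x=\theta+Z$ for the rescaled naive estimator. On a basic window, $L/\kappa\le r_W\le2\kappa L$. In Lemma 2 and the proof of Theorem 1, we fix $j$ and use $x,\theta,Z$ for that path only.

**Lemma 2.** *Let $\mu=E\rho(x)$. Then $E\rho(x)^{-8}\le C\mu^{-8}$. For sufficiently small $\tau$ and sufficiently large $L$, every basic window and every $\theta$ satisfy*

$$E\|Z_I+\tau g_I(x)\|^2\le r_W-c\tau L\mu^{-2}. \tag{A.2}$$

*Proof.* Each $s_I$ is a minimum of seminorms that are $2/\sqrt L$-Lipschitz in $x_I$. Hence $\rho$ is $2/\sqrt L$-Lipschitz, whatever the value of $T$. By (A.1), $(E|\rho-\mu|^8)^{1/8}\le C/\sqrt L$. Since $\rho\ge1$, we have $\rho^{-1}\le\mu^{-1}(1+|\rho-\mu|)$. This gives the first assertion, and also

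$$\{E(\rho^{-1}-\mu^{-1})^2\}^{1/2}\le CL^{-1/2}\mu^{-2}. \tag{A.3}$$

Let $g^0$ be $g$ with $\rho(x)$ replaced by the constant $\mu$. The derivative of $w\tanh(dw)$ in $w$ is bounded by 2. So $|g_t-g^0_t|\le4|\rho^{-1}-\mu^{-1}|$, and Cauchy–Schwarz with (A.3) yields

$$|E\langle Z_I,g_I-g_I^0\rangle|\le C\sqrt L\,\mu^{-2}. \tag{A.4}$$

Write $I=\{l,\dots,m\}$, $a_t=\theta_{t+1}-\theta_t$ and $\xi_t=Z_{t+1}-Z_t$. Put $H_t=h(a_t+\xi_t,\mu)-h(a_t,\mu)$, with $H_0=H_T=0$. Summation by parts and $EZ=0$ give

$$E\langle Z_I,g^0_I\rangle=E(Z_mH_m-Z_lH_{l-1})-\sum_{t=l}^{m-1}E\xi_tH_t. \tag{A.5}$$

Since $|H_t|\le|\xi_t|\mu^{-2}$, the boundary terms are at most $C\mu^{-2}$. Each $\xi_tH_t$ is nonnegative because $\tanh$ is increasing.

Choose an interval $I_0\subseteq I$ of length $L$. Then
$$s_{I_0}(\theta)\le Es_{I_0}(x)+2L^{-1/2}E\|Z_{I_0}\|\le C\mu.$$
By the definition of $s_{I_0}$, at least $L/4$ differences within $I_0$ satisfy $|a_t|\le2s_{I_0}(\theta)\le C\mu$.

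We have $E\xi_t^2\ge2/\kappa$ and $E\xi_t^4\le C$. Hence $E\xi_t^21\{|\xi_t|\le C_1\}\ge1/\kappa$ for a constant $C_1$. If $|a_t|\le C\mu$ and $|\xi_t|\le C_1$, both arguments of $\tanh$ in $H_t$ are bounded, so $\xi_tH_t\ge c\xi_t^2\mu^{-2}$. The sum in (A.5) is therefore at least $cL\mu^{-2}$.

Together with (A.4), this gives $E\langle Z_I,g_I\rangle\le-cL\mu^{-2}$ for large $L$. Finally, $E\|g_I\|^2\le8LE\rho^{-2}\le CL\mu^{-2}$. Expanding the square proves (A.2) for small $\tau$. □

### Proof of Theorem 1

It suffices to consider a basic window $W=(j,I)$. Write $r=r_W$. We show that the harm from reporting an acceptable path is smaller than the gain in (A.2).

Let $\mathcal A$ be the event that some path $b$ is acceptable for $j$. For large $L$, local sparsity gives $s_{I_0}(b)=0$ on every interval $I_0$ of length $L$. By (2.3) and the truncation of $\hat r$, we then have $\rho(x)\le1+2\{(1+K)\kappa\}^{1/2}$. Markov's inequality and Lemma 2 give

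$$P(\mathcal A)\le C\mu^{-8}. \tag{A.6}$$

For each set of at most $\eta L$ jump positions in $I$, form the subspace of $\mathbb R^I$ spanned by $\theta_I$ and the vectors that jump only at those positions. This gives a nonrandom family $\mathcal V$ of at most $(2e/\eta)^{\eta L}$ subspaces, each of dimension at most $\eta L+2$. Let $P_V$ be the orthogonal projection onto $V$, and put $\zeta=C_2\{\eta\log(2e/\eta)\}^{1/2}$.

Let $\mathcal E$ be the event that at least one of the following inequalities fails:

$$\hat r_W\le(1+\eta)r,\qquad\big|\|Z_I\|^2-r\big|\le\eta r,\qquad\max_{V\in\mathcal V}\|P_VZ_I\|\le\zeta\sqrt L.$$

For large $L_0$, each fails with probability at most $\eta$. The first bound is Lemma 1. The second follows from $E\|Z_I\|^2=r\ge L/\kappa$ and $\operatorname{Var}\|Z_I\|\le C$. For the third, use $E\|P_VZ_I\|\le(\kappa\dim V)^{1/2}$, (A.1) and a union bound, with $C_2$ large enough. Thus $P(\mathcal E)\le3\eta$.

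Suppose that $\mathcal E$ does not occur and that $b$ is acceptable. The vector $e=b_I-\theta_I$ belongs to a member of $\mathcal V$, and $\|e\|\le\|b_I-x_I\|+\|Z_I\|\le C\sqrt L$. Therefore

$$\|e\|^2=\|b_I-x_I\|^2-\|Z_I\|^2+2\langle e,Z_I\rangle\le(K-\delta)r+C(\eta+\zeta)L.$$

Since $|g_t|\le2$, we also have $\|Z_I+\tau g_I\|^2\ge r-C(\eta+\tau)L$. Choose $\tau$, and then $\eta$, so small that the two error terms total at most $\delta L/\kappa$. Then, simultaneously for all acceptable $b$,

$$\|b_I-\theta_I\|^2\le(K-1)r+\|Z_I+\tau g_I\|^2.$$

On $\mathcal E$, any acceptable $b$ still satisfies $\|b_I-\theta_I\|^2\le CL+2\|Z_I\|^2$. So in all cases the rescaled estimator obeys

$$\|\hat\theta_I-\theta_I\|^2\le(K-1)r+\|Z_I+\tau g_I\|^2+(CL+2\|Z_I\|^2)1_{\mathcal E}1_{\mathcal A}.$$

By Hölder's inequality with exponents $2,4,4$ and (A.6), the last term has expectation at most $CL\eta^{1/4}\mu^{-2}$. Lemma 2 now gives

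$$E\|\hat\theta_I-\theta_I\|^2\le Kr-(c\tau-C\eta^{1/4})L\mu^{-2}.$$

Taking $\eta$ small enough makes the right side strictly less than $Kr$. □

### Proof of Theorem 2

There are at most $pTL$ basic windows. By Lemma 1, outside an event of probability $pT^2e^{-cn}$, all of them satisfy $\hat r_W\ge(1-\eta)r_W$. Take $\eta\le\delta/(1+K)$. Outside that event, a locally sparse path is acceptable whenever

$$\|b_I-x_W\|^2\le(1+K-2\delta)r_W\quad\text{for all basic }W=(j,I). \tag{A.7}$$

Note that $1+K-2\delta\ge3/2$, and that the oracle paths are locally sparse.

(a) Let the columns of $U$ be an orthonormal basis of the oracle model. The rescaled oracle error is $\sqrt nU(U'GU)^{-1}U'D'\varepsilon$, a linear function of $\varepsilon$ with norm at most $\sqrt{\kappa_0}$. Its restriction to a basic window lies in a subspace of dimension at most $\eta L+1$. The expected norm of this restriction is at most $\{\kappa(\eta L+1)\}^{1/2}$, which is at most $\sqrt{r_W}/20$ for small $\eta$ and large $L$.

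By concentration, outside an event of probability $4e^{-cL}$, this norm is at most $0.1\sqrt{r_W}$ and $\|Z_W\|\le1.1\sqrt{r_W}$. Since $1.2^2<3/2$, a union bound shows that the oracle satisfies (A.7) outside an event of probability $4pTLe^{-cL}$. The factor $4L$ is absorbed by decreasing $c$. If the candidate equals the oracle and is acceptable, then $\hat\beta=\beta^O$.

(b) Here $\beta^N-\beta^O$ is centered normal with covariance $\operatorname{Cov}(\beta^N)-\operatorname{Cov}(\beta^O)\preceq\operatorname{Cov}(\beta^N)$. The constraints (A.7) define a symmetric convex set of residual vectors. By Anderson's inequality [2], decreasing the covariance of a centered normal vector increases the probability of such a set. So the oracle violates (A.7) with probability at most $P(M_L>1+K-2\delta)$.

(c) By the bound on $\|Z_W\|$ in (a), all true paths are acceptable with the stated probability. Then $\|\hat\beta_j-\tilde\beta_j\|_*\le\|\beta_j-\tilde\beta_j\|_*$, and the triangle inequality finishes the proof. □

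### Proof of Theorem 3

The argument combines a constrained-risk comparison, in the spirit of [6], with the truncated second moment method of detection theory; see [3].

Starting from the given parameter value, vary the mean of $Y$ only in the column space of $D$. This is a submodel of (1.1) in which $x$ is sufficient. After translation, $x\sim N(\theta,\Gamma)$ on $\mathbb R^{pT}$, and the given value is $\theta=0$. Let

$$\mathcal F=\{\|\hat\theta_W\|^2>\eta'r_W\text{ for some }W\},\qquad\sqrt{\eta'}=\sqrt{K+\delta/4}-\sqrt{K+\delta/8}.$$

If $\|\theta_W\|^2\ge(K+\delta/4)r_W$, then outside $\mathcal F$ the loss on $W$ is at least $(K+\delta/8)r_W$. Safety therefore implies

$$P_\theta(\mathcal F)\ge c_0:=\frac{\delta}{8K+\delta}\quad\text{if }\|\theta_W\|^2\ge(K+\delta/4)r_W\text{ for some }W. \tag{A.8}$$

Take $\theta$ supported on one basic window, with equality in this condition. Cauchy–Schwarz gives $P_0(\mathcal F)\ge c_0^2\exp(-\theta'\Gamma^{-1}\theta)\ge c_0^2e^{-CL}$. This proves the theorem for bounded $L$, so we may assume that $L$ is large. All $o(\cdot)$ terms below are uniform as $L\to\infty$.

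*One window.* Fix a basic $W$. Let $(\omega_k,e_k)$ be the eigenpairs of $\operatorname{Cov}(x_W)$, and put $y_k=e_k'x_W/\sqrt{\omega_k}$. Set $a=1+K+\delta/2$. Choose $0<\lambda<1/(2\max\omega_k)$ such that

$$v_k=(1-2\lambda\omega_k)^{-1}\quad\text{satisfy}\quad\sum_k\omega_kv_k=ar_W.$$

Then $\sum v_k\le CL$. Also $\max v_k\ge2$, so $\lambda\ge1/(4\kappa)$. Define

$$\Lambda_W=\tfrac12\sum_k(v_k-1-\log v_k)=\lambda ar_W-\log E_0e^{\lambda\|x_W\|^2}.$$

Let $c_1=\delta/(16\kappa^2)$ and $\pi_W=\exp(-\Lambda_W-c_1L)$. Then $\pi_W\ge e^{-CL}$, and Chernoff's bound gives

$$P_0\{\|x_W\|^2\ge(1+K+\delta)r_W\}\le e^{-\Lambda_W-\lambda\delta r_W/2}\le\pi_We^{-c_1L}. \tag{A.9}$$

For a vector $m$, let $\theta(m)=\sum_km_k\operatorname{Cov}(x,y_k)$. Its likelihood ratio relative to $P_0$ is $\exp(m'y-\|m\|^2/2)$, and $\|\theta(m)_W\|^2=\sum\omega_km_k^2$.

Draw independent $m_k\sim N(0,v_k-1)$ for those $k$ with $v_k\le\sqrt L$. For the other $k$, set $m_k=\sqrt{v_k-1}$. Let $P_W$ be the resulting mixture law of the data. Under this prior, $\|\theta_W\|^2$ has mean $(K+\delta/2)r_W$ and variance $O(L^{3/2})$. By (A.8) and Chebyshev's inequality, $P_W(\mathcal F)\ge c_0-o(1)$.

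The likelihood ratio $R_W=dP_W/dP_0$ depends only on $x_W$:

$$\log R_W=\tfrac12\sum_{v_k\le\sqrt L}\{(1-v_k^{-1})y_k^2-\log v_k\}+\sum_{v_k>\sqrt L}(m_ky_k-m_k^2/2).$$

Under $P_W$, it has variance $O(L^{3/2})$ and mean

$$\Lambda_W+\tfrac12\sum_{v_k>\sqrt L}\log v_k=\Lambda_W+o(L).$$

Hence $P_W(\pi_WR_W>1)=o(1)$. Put $\phi_W=\pi_WR_W1\{\pi_WR_W\le1\}$. For large $L$,

$$0\le\phi_W\le1,\qquad E_0\phi_W\le\pi_W,\qquad E_0(\phi_W1_{\mathcal F})\ge c_0\pi_W/2. \tag{A.10}$$

*Many windows.* Join two distinct basic windows if their cross-covariance satisfies $\|\Gamma_{WW'}\|_{\rm op}>1/L$. Each coordinate belongs to at most $2L^2$ basic windows, and each row of $\Gamma$ has norm at most $\kappa$. Thus $\sum_{W'}\|\Gamma_{WW'}\|_F^2\le4\kappa^2L^3$, and the graph has maximal degree at most $4\kappa^2L^5$.

The graph can therefore be colored with at most $5\kappa^2L^5$ colors. By (A.9), some color class $\mathcal W$ satisfies, for large $L$,

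$$\Pi:=\sum_{W\in\mathcal W}\pi_W\ge\frac{e^{c_1L}}{5\kappa^2L^5}P(M_L\ge1+K+\delta)\ge P(M_L\ge1+K+\delta). \tag{A.11}$$

We use Gaussian hypercontractivity [15] in the following form. If $U,V$ are jointly normal with all canonical correlations at most $\varrho$, then $E\phi(U)\psi(V)\le\|\phi(U)\|_{1+\varrho}\|\psi(V)\|_{1+\varrho}$. For distinct $W,W'\in\mathcal W$ we may take $\varrho=\kappa/L$. By (A.10) and $\pi_W\ge e^{-CL}$,

$$E_0\phi_W\phi_{W'}\le(\pi_W\pi_{W'})^{1/(1+\varrho)}\le C\pi_W\pi_{W'}.$$

So $\Phi=\sum_{W\in\mathcal W}\phi_W$ satisfies $E_0\Phi^2\le\Pi+C\Pi^2$ and $E_0(\Phi1_{\mathcal F})\ge c_0\Pi/2$. Cauchy–Schwarz gives

$$P_0(\mathcal F)\ge\frac{c_0^2\Pi}{4(1+C\Pi)}\ge c\min(1,\Pi).$$

With (A.11), this proves (3.1). At $\beta=0$ the oracle is zero, which gives the last assertion. □

### Proof of Corollary 1

Let $\Psi(a)=(a-1-\log a)/2$, so that $L^*=\log(pT)/\Psi(1+K)$. We have $\|\Gamma/\sigma^2-\mathrm{Id}\|_{\rm op}\to0$. By Anderson's inequality, tail probabilities of $M_L$ lie between those for white noise at levels changed by $o(1)$.

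(a) Choose $\delta$ so small that $(1+\nu)\Psi(1+K-3\delta)>\Psi(1+K)$. Apply $P(\chi_w^2>aw)\le e^{-w\Psi(a)}$ to every starting point and every length $w\ge L$. This gives

$$P(M_L>1+K-2\delta)\le CpTe^{-L\Psi(1+K-3\delta)}\to0.$$

For the candidate, retain the naive jumps that exceed $\{8\kappa\log(pT)/n\}^{1/2}$ in absolute value on the original scale, and refit by least squares. By (A.1), all naive jump errors are at most this threshold with probability at least $1-2/(pT)$. On that event the candidate equals the oracle for every $\beta\in\mathcal B$.

Since $L\to\infty$, $s/L\to0$ and $p+\log T=o(n)$, Theorems 1 and 2(b) eventually apply, and $pT^2e^{-cn}\to0$.

(b) Choose $\delta$ so small that $(1-\nu)\{\Psi(1+K+2\delta)+\delta\}<\Psi(1+K)$. By Cramér's theorem, for all $L\ge1$,

$$P\{\chi_L^2>(1+K+2\delta)L\}\ge ce^{-L\{\Psi(1+K+2\delta)+\delta\}}.$$

There are at least $pT/(2L)$ disjoint windows of length $L$, and $L=O(\log(pT))$. Under white noise these windows are independent, and the expected number of exceedances tends to infinity. Hence $P(M_L\ge1+K+\delta)\to1$. Apply Theorem 3 at $0\in\mathcal B$. □

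### Proof of Proposition 1

Use the submodel from the proof of Theorem 3. By sufficiency, convexity, scaling and translation, we may assume that $x\sim N(\theta,\mathrm{Id})$, that the estimator is $x+\psi(x)$, and that the fixed later coefficients are zero. Let $v$ be the supremum in the statement on this scale. Safety gives $\sup_\theta E_\theta\|\psi\|^2\le4T$.

We use Hunt–Stein averaging. Let $\psi_R(x)$ be the average of $\psi(x+u)$ over $u\in[-R,R]^L\times\{0\}^{T-L}$. By Jensen's inequality, $x+\psi_R$ is safe, and its risk in coordinate $t$ at $\theta=0$ is at most $v$.

Take a weak subsequential limit $\psi^*$ in $L^2(P_0)$ as $R\to\infty$. Suitable convex combinations converge almost everywhere, so Fatou's lemma preserves these risk bounds. For a fixed shift $u$ in the first $L$ coordinates, $\|\psi_R(\cdot+u)-\psi_R\|_{L^2(P_0)}=O(1/R)$. Hence $\psi^*$ depends only on the later coordinates.

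The risk of $x+\psi^*$ on $\{1,\dots,L\}$ is therefore $L+\sum_{k\le L}E(\psi_k^*)^2$. Safety forces $\psi_k^*=0$ for $k\le L$.

Now let $l>L$, and suppose that $\psi_k^*=0$ for all $k<l$. Safety on the window of length $L$ ending at $l$ shows that $x_l+\psi_l^*$ has risk at most 1 for every $\theta$. The observation $x_l$ is admissible for a scalar normal mean, even when independent randomization is allowed. By strict convexity of the loss, $\psi_l^*=0$. Induction gives $\psi^*=0$, so $v\ge1$. □
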